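# The price of staying inside the shrinking sets: sharp complexity bounds for Polyak cuts and split equality problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

A shrinking projection method stores half-spaces that contain the solutions and projects an anchor onto their intersection. We determine how much can be gained by choosing the anchor well. The problem is to find a zero, known to lie within distance $R$ of the starting point, of a nonnegative convex function with $L$-Lipschitz gradient. The half-spaces are Polyak cuts of a fixed relative depth. Consider deterministic methods that make $N$ first-order queries, at most $m$ of them outside the current shrinking set. In dimension at least $2N+2$, we prove that the optimal worst-case error has order exactly $LR^2/(N+m^2)$. Thus no deterministic anchor rule improves the rate $1/N$, and the rate $1/N^2$ requires a fixed proportion of queries at points already known not to be solutions. For $m=0$ we also find the sharp dependence on the depth. For split feasibility and split equality problems in infinite dimension, we prove sharp bounds for methods, possibly randomized, that respect the full supporting half-spaces.

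**Keywords** Shrinking projection method · Polyak step size · Inertial algorithm · Split equality problem · Oracle complexity

**Mathematics Subject Classification** 47J25 · 90C25 · 90C60 · 65K05

## 1 Introduction

In 1994, Censor and Elfving (1994) formulated the split feasibility problem (SFP). In the case of a single constraint set it reads

$$\text{find } z\in H \text{ such that } Az\in Q, \tag{1.1}$$

where $A$ is a bounded linear operator between real Hilbert spaces and $Q$ is nonempty, closed and convex. In 2013, Moudafi (2013) considered the more general split equality problem (SEP):

$$\text{find } x\in C \text{ and } y\in Q \text{ such that } Ax=By. \tag{1.2}$$

Each problem asks for a zero of a nonnegative smooth convex function $F$. The step size of Polyak (1969) is therefore available, and López et al. (2012) used it to avoid computing $\|A\|$.

In 2008, Takahashi et al. (2008) introduced the shrinking projection method. It builds decreasing convex sets $D_n$ around the solution set and takes $z_{n+1}=P_{D_{n+1}}z_1$. We call the point being projected the *anchor*. Inertial terms were later added to schemes of this type in order to speed them up; see Dong et al. (2018).

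In 2020, Gautam et al. (2020) combined these ideas. They sought a zero of $F$ that is also a zero of a maximal monotone operator $T$ and a fixed point of mappings $R_i$. When $T=0$, $R_i=I$ and the search direction is the gradient, their non-inertial methods add the half-space

$$\{z:\ \langle \nabla F(z_n),z-z_n\rangle\le-\theta_nF(z_n)\}. \tag{1.3}$$

Here $\theta_n=\beta_n/2$, and $\beta_n\in(0,2)$ is their relaxation parameter. We call (1.3) a *Polyak cut of depth* $\theta_n$. They compared the fixed anchor $z_1$, the moving anchor $z_n$, and the moving anchor with inertia. In their experiments each change reduced the number of iterations substantially.

This leads to the following problem:

**(Q)** What is the best rate that any choice of anchors can achieve, and what must an inertial step do in order to improve it?

Every point of $D_{n+1}$ is the projection of some anchor. So (Q) concerns all methods that evaluate $F$ only at points which have not been cut off. This class also contains the following methods, when all cuts are kept:

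- the cutting plane method of Kelley (1960);
- the level method of Lemaréchal et al. (1995);
- the Polyak minorant method of Devanathan and Boyd (2024).

Pang (2015) uses supporting half-spaces in a similar way.

For unrestricted first-order methods the optimal rate is $1/N^2$ (Nemirovskii and Yudin 1983; Nesterov 1983). Lan (2015) attained it with a level method that evaluates $F$ at auxiliary averaged points. Deng et al. (2024) did the same for the Polyak minorant method; see also Loginov et al. (2026). These works give upper bounds, and do not decide whether leaving the shrinking sets is necessary. Lower bounds are known for other restricted classes, such as gradient descent with a step size schedule (Liu and Ye 2026). We know of none beyond $1/N^2$ for the class in (Q), which places no restriction on memory or computation.

The purpose of this paper is to answer (Q) for smooth convex $F$ in high dimension.

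(i) For deterministic methods and fixed depth $\theta\in(0,1]$, the optimal error after $N$ queries, at most $m$ of them at points already cut off, has order $LR^2/(N+m^2)$. For $m=0$ it has order $LR^2\max\{\theta/N,1/N^2\}$, uniformly in $\theta$ (Theorem 3.1).

(ii) Consider (1.1) with $\|A\|\le1$ in infinite dimension, under an error bound with a large constant $\kappa$. Methods that respect the full supporting half-spaces need order $\kappa^2\ln(1/\varepsilon)$ projections to reduce the residual by a factor $\varepsilon\le1/\kappa$, even if they are randomized. Without this restriction, order $\kappa\ln(1/\varepsilon)$ suffices (Theorem 3.2 and Remark 3.3).

(iii) With deterministic parameter rules, none of the three algorithms of Gautam et al. (2020) has a worst-case rate better than $1/N$ (Theorem 4.1).

The classical lower bounds can be obtained from quadratic functions. Example 5.1 shows that linear equations cannot produce ours.

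Section 2 fixes the model and Sect. 3 contains the main results. Applications follow in Sect. 4 and two examples in Sect. 5.

## 2 Preliminaries

Throughout, $H$ is a real Hilbert space and the starting point is the origin. Let $\mathcal F(L,R)$ be the class of convex functions $F:H\to[0,\infty)$ with $L$-Lipschitz gradient whose zero set $\Omega$ contains a point of norm at most $R$. Such functions satisfy

$$F(y)\le F(x)+\langle\nabla F(x),y-x\rangle+\tfrac L2\|y-x\|^2,\qquad \|\nabla F(x)\|^2\le 2LF(x). \tag{2.1}$$

For (1.1) we put $r(z)=\operatorname{dist}(Az,Q)$ and $F=r^2/2$. Then $\nabla F=A^*(I-P_Q)A$ is $\|A\|^2$-Lipschitz. For a closed convex set $C$,

$$\|x-P_Cx\|^2+\|P_Cx-y\|^2\le\|x-y\|^2\qquad(x\in H,\ y\in C). \tag{2.2}$$

These facts can be found in Bauschke and Combettes (2017).

**Definition 2.1** A *deterministic method* chooses queries $w_1,w_2,\dots$ one at a time, receives $F(w_n)$ and $\nabla F(w_n)$, and returns a point $\hat z\in H$. Each query, and the output, is an arbitrary function of the earlier answers. For (1.1), the method may also know $A$ and receive $P_Q(Aw_n)$.

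**Definition 2.2** The shrinking sets of depth $\theta$ are $D_1=H$ and

$$D_{n+1}=\{z\in D_n:\ \langle\nabla F(w_n),z-w_n\rangle\le-\theta F(w_n)\}.$$

The query $w_n$ is *internal* if $w_n\in D_n$, and *external* otherwise. We put

$$\mathcal E_\theta(N,m)=\inf\ \sup_{F\in\mathcal F(L,R)}F(\hat z).$$

The infimum is over deterministic methods that, on every $F\in\mathcal F(L,R)$, make at most $N$ queries of which at most $m$ are external. The output is unrestricted.

For $\theta\le1$, convexity gives $\Omega\subset D_n$. An external query is thus made at a point known not to be a solution.

For (1.1) the depth $\theta=2$ is also valid. With $q_n=P_Q(Aw_n)$, it gives the supporting half-space

$$\langle Aw_n-q_n,Az-q_n\rangle\le0.$$

In this case $D_n$ is exactly the set of points that solve some problem (1.1) compatible with the answers so far, since $Q$ could be the intersection of the supporting half-spaces found.

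**Lemma 2.1** *Let $H=E_1\supset E_2\supset\cdots$ be closed convex sets containing $p$, and let $v_1=0$. Suppose that $v_{n+1}=P_{E_{n+1}}v_1$ for all $n$, or that $v_{n+1}=P_{E_{n+1}}v_n$ for all $n$. Then $\sum_n\|v_{n+1}-v_n\|^2\le\|p\|^2$. In the first case, $\|v_n\|\le\|p\|$ and $\{v_n\}$ converges strongly.*

***Proof*** In the first case $\|v_n\|\le\|p\|$ is clear, and (2.2) gives $\|v_k-v_n\|^2\le\|v_k\|^2-\|v_n\|^2$ for $k\ge n$. In the second case (2.2) gives $\|v_{n+1}-v_n\|^2\le\|v_n-p\|^2-\|v_{n+1}-p\|^2$. □

Our hard problems have the form (1.1) with the isometry

$$J:H\to H\times\mathbb R,\qquad Jz=(z,0).$$

**Lemma 2.2** *Let $\ell$ be a continuous affine function with gradient $\gamma$, and let $\ell(w)>0$. Put*

$$h=\frac{\ell(w)}{1+\|\gamma\|^2},\qquad k=w-h\gamma.$$

*If $A=J$ and $(k,h)\in Q\subset\operatorname{epi}\ell$, then $P_Q(Jw)=(k,h)$, and the cut of depth $\theta$ at $w$ is*

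$$\ell(z)\le(1-\theta/2)\,\ell(w). \tag{2.3}$$

***Proof*** The point $(k,h)$ is the projection of $Jw$ onto the half-space $\operatorname{epi}\ell$, and hence onto $Q$. Therefore $F(w)=h\ell(w)/2$ and $\nabla F(w)=h\gamma$, which gives (2.3). □

***Remark 2.1*** Let $\rho=R/R_0$. The map $F\mapsto L\rho^2F(\cdot/\rho)$ takes $\mathcal F(1,R_0)$ onto $\mathcal F(L,R)$, and rescaling the queries preserves the property of being internal. The problem with data $(J,Q)$ becomes the problem with data $(\sqrt LJ,\sqrt L\rho Q)$. It therefore suffices to prove lower bounds at one scale.

## 3 Main results

We begin with the algorithm that gives the upper bounds. Write $F_n(z)=F(w_n)+\langle\nabla F(w_n),z-w_n\rangle$.

**Algorithm A**

*(1) Initialization: choose $\theta\in[0,1]$, and put $E_1=H$ and $x_1=v_1=0$.*

*(2) Iterative step: with $\tau_n=\max\{\theta,2/(n+1)\}$, compute*

$$\begin{cases}w_n=(1-\tau_n)x_n+\tau_nv_n,\\ E_{n+1}=\{z\in E_n:F_n(z)\le0\},\\ v_{n+1}=P_{E_{n+1}}v_1,\\ y_n=(1-\tau_n)x_n+\tau_nv_{n+1}.\end{cases}$$

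*If $\theta>0$ and $F_j(y_n)>F(w_j)$ for some $j\le n$, let $x_{n+1}$ be a point of least value among $w_1,\dots,w_n$. Otherwise put $x_{n+1}=y_n$.*

***Remark 3.1*** The averaging scheme and its analysis follow Lan (2015) and Deng et al. (2024). We have added the lower bound $\theta$ on $\tau_n$ and the final test, in order to keep the queries internal. Neither $L$ nor $R$ is used.

**Proposition 3.1** *Let $F\in\mathcal F(L,R)$.*

*(i) If $\theta>0$, all queries of Algorithm A are internal for the depth $\theta$. A convex combination $\hat z$ of $x_2,\dots,x_{N+1}$, with weights depending only on $\theta$ and $N$, satisfies*

$$F(\hat z)\le\frac{LR^2}{2\sum_{n=1}^N\tau_n^{-1}}\le LR^2\max\Big\{\frac\theta N,\frac2{N^2}\Big\}.$$

*(ii) If $\theta=0$, then $F(x_{N+1})\le2LR^2/(N+1)^2$, and $x_n\to P_\Omega0$ strongly.*

***Proof*** If $\theta>0$, the final test ensures that $F_j(x_{n+1})\le F(w_j)$ for all $j\le n$. Since $F_j(v_{n+1})\le0$ and $\tau_{n+1}\ge\theta$, we get $F_j(w_{n+1})\le(1-\theta)F(w_j)$. Thus $w_{n+1}\in D_{n+1}$.

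In all cases $F(x_{n+1})\le F(y_n)$. Also $y_n-w_n=\tau_n(v_{n+1}-v_n)$ and $F_n(y_n)\le(1-\tau_n)F(x_n)$. With $t_n=1/\tau_n$, (2.1) yields

$$t_n^2F(x_{n+1})\le(t_n^2-t_n)F(x_n)+\tfrac L2\|v_{n+1}-v_n\|^2.$$

Put $\omega_n=t_n^2-t_{n+1}^2+t_{n+1}$ for $n<N$, and $\omega_N=t_N^2$. Since $t_1=1$ and $1\le t_{n+1}\le t_n+1/2$, we have $\omega_n\ge0$ and $\sum_{n\le N}\omega_n=\sum_{n\le N}t_n$. Summation and Lemma 2.1 give

$$\sum_{n=1}^N\omega_nF(x_{n+1})\le LR^2/2.$$

Part (i) follows from Jensen's inequality and $t_n\ge(n/N)\min\{1/\theta,N/2\}$.

For $\theta=0$, the term $n=N$ gives the estimate in (ii). By Lemma 2.1, $v_n\to v$ with $\|v\|\le\|P_\Omega0\|$. Since $\sum\tau_n=\infty$, also $x_n\to v$. Hence $F(v)=0$ and $v=P_\Omega0$. □

For the lower bound we construct $Q$ while the method runs. Each answer is a point $(k_n,h_n)$ of $Q$, and we keep its height $h_n$ close to one.

The classical resisting oracle adds a face of small slope in a new direction (Nemirovskii and Yudin 1983; Guzmán and Nemirovski 2015). This is Case 2 below. The small slope forces the solution to lie far away. The new ingredient is Case 1. An internal query must move a definite distance down the previous face, and this leaves room for a much steeper face at no loss of height.

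**Proposition 3.2** *Let $\theta\in(0,1]$, $N\ge1$, $\dim H\ge2N+2$ and $R_0^2=152(N+m^2)/\theta$. Suppose that points $w_1,w_2,\dots$ are presented one at a time. They consist of at most $N$ queries, at most $m$ of them external, followed by one output point. Then each $w_n$ can be given an answer $(k_n,h_n)$ with $h_n\ge7/8$ such that, for some polyhedron $Q_n\subset H\times\mathbb R$,*

*(a) $P_{Q_n}(Jw_j)=(k_j,h_j)$ for all $j\le n$;*

*(b) $Jp_n\in Q_n$ for some $p_n$ with $\|p_n\|\le R_0$.*

***Proof*** Put

$$\delta=\theta/8,\qquad M=2m+2,\qquad \eta=\sqrt{\delta/(2M)},\qquad a_1=1,\qquad p_0=0.$$

Call $n$ *regular* if $n\ge2$ and both $w_{n-1}$ and $w_n$ are internal queries. Every other index is the first one, the output, an external query or the successor of an external query. So at most $M$ indices are not regular. Put $a_{n+1}=a_n$ if $n$ is regular, and $a_{n+1}=a_n-2\eta^2$ otherwise. Then $1-\delta\le a_n\le1$ throughout.

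When $w_n$ arrives, choose a unit vector $e_n$ orthogonal to $w_1,\dots,w_n,e_1,\dots,e_{n-1}$.

**Step 1: The induction hypothesis.** We construct affine functions $\ell_j$, with gradients $\gamma_j\in\operatorname{span}\{e_1,\dots,e_j\}$, such that the following hold after $n$ answers, for all $i,j\le n$:

(I1) $w_j=k_j+h_j\gamma_j$, and $\ell_i(k_j)\le h_j=\ell_j(k_j)$, and $h_j\ge a_{n+1}$.

(I2) $\|\gamma_j\|^2\le\delta$, and $\ell_j$ is a convex combination of functions $\ell_s$ with $s\le j$ and $h_s\le1$.

(I3) $\ell_j(0)\le1$ and $\langle\gamma_j,p_n\rangle=-1$.

(I4) If $w_n$ is an internal query, then $\ell_n(0)=a_n$ and $|\langle\gamma_n,k_j\rangle|\le h_j-a_{n+1}$.

Let $Q_n=\operatorname{epi}\max_{j\le n}\ell_j$. Then (I1) and Lemma 2.2 give (a), and (I3) gives $Jp_n\in Q_n$.

Assume (I1)–(I4) after $n-1$ answers. Note that $e_n$ is orthogonal to $p_{n-1}$ and to all earlier $k_j$ and $\gamma_j$. Moreover,

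$$w_n\in D_n\quad\Longrightarrow\quad\ell_j(w_n)\le1-3\delta\ \text{ for all }j<n. \tag{3.1}$$

Indeed, if $h_j\le1$, then (2.3) gives $\ell_j(w_n)\le(1-4\delta)(1+\delta)\le1-3\delta$. The bound for the other indices follows from (I2).

**Step 2: The answer to $w_n$.**

*Case 1: $n$ is regular.* By (I4) and (3.1),

$$\xi_n:=-\langle\gamma_{n-1},w_n\rangle=\ell_{n-1}(0)-\ell_{n-1}(w_n)\ge2\delta.$$

Define

$$c_n=\frac{a_n\delta}{\xi_n}\in\Big(0,\frac12\Big],\qquad \sigma_n=\sqrt{\delta-c_n^2\|\gamma_{n-1}\|^2},\qquad \gamma_n=\sigma_ne_n-c_n\gamma_{n-1}, \tag{3.2}$$

and

$$\ell_n=a_n+\langle\gamma_n,\cdot\rangle,\qquad h_n=a_n,\qquad k_n=w_n-a_n\gamma_n,\qquad p_n=p_{n-1}-\frac{1+c_n}{\sigma_n}e_n.$$

Then

$$\|\gamma_n\|^2=\delta,\qquad\langle\gamma_n,w_n\rangle=a_n\delta,\qquad\langle\gamma_n,k_n\rangle=0. \tag{3.3}$$

For $j<n$, the previous instance of (I4) gives

$$|\langle\gamma_n,k_j\rangle|=c_n|\langle\gamma_{n-1},k_j\rangle|\le h_j-a_n.$$

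Together with (3.3), this proves (I4), $\ell_n(k_n)=h_n$ and $\ell_n(k_j)\le h_j$. By (3.1), for $j<n$,

$$\ell_j(k_n)\le\ell_j(w_n)+\delta\le1-2\delta<h_n.$$

So (I1) holds. Property (I2) holds because $h_n\le1$. Property (I3) holds because $\langle\gamma_n,p_n\rangle=c_n-(1+c_n)=-1$.

*Case 2: $n$ is not regular.* Put $\lambda=a_n+\eta\langle e_n,\cdot\rangle$ and $p_n=p_{n-1}-e_n/\eta$. Let $(k_n,h_n)$ be the projection of $Jw_n$ onto the epigraph of $\max\{\lambda,\ell_1,\dots,\ell_{n-1}\}$. The optimality conditions give

$$(w_n-k_n,-h_n)=\mu_0(\eta e_n,-1)+\sum_{j=1}^{n-1}\mu_j(\gamma_j,-1),$$

with nonnegative multipliers that vanish on inactive constraints. They are not all zero, since $\lambda(w_n)=a_n>0$. Thus $h_n=\sum_{j\ge0}\mu_j>0$, and we may define the convex combination

$$\ell_n=h_n^{-1}\Big(\mu_0\lambda+\sum_{j=1}^{n-1}\mu_j\ell_j\Big).$$

Then $w_n=k_n+h_n\gamma_n$, and $\ell_j(k_n)\le h_n=\ell_n(k_n)$ for $j<n$. Since $\lambda(k_j)=a_n\le h_j$, we also have $\ell_n(k_j)\le h_j$ for $j<n$. Further,

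$$h_n\ge\lambda(k_n)=a_n-\eta^2\mu_0\ge a_n-\eta^2h_n,$$

so

$$h_n\ge\frac{a_n}{1+\eta^2}\ge a_{n+1}+\eta^2.$$

This proves (I1).

If $\mu_0>0$, then $h_n=\lambda(k_n)\le1$. If $\mu_0=0$, then $\ell_n$ is a convex combination of earlier functions. As $\eta^2\le\delta$, (I2) follows. Property (I3) follows from $\lambda(0)\le1$ and $\langle\eta e_n,p_n\rangle=-1$.

Suppose finally that $w_n$ is an internal query. The projection of $Jw_n$ onto $\operatorname{epi}\lambda$ is $(w_n-h\eta e_n,h)$, where $h=a_n/(1+\eta^2)\ge1-\delta$. By (3.1), this point satisfies all the other constraints strictly. Hence it equals $(k_n,h_n)$, and $\ell_n=\lambda$. Thus $\langle\gamma_n,k_j\rangle=0$ for $j<n$, and $|\langle\gamma_n,k_n\rangle|\le\eta^2\le h_n-a_{n+1}$. This proves (I4).

**Step 3: The norm of $p_n$.** In Case 1,

$$\frac{(1+c_n)^2}{\sigma_n^2}\le\frac{1+c_n}{\delta(1-c_n)}\le\frac3\delta.$$

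Since the $e_j$ are orthonormal,

$$\|p_n\|^2\le\frac{3N}\delta+\frac M{\eta^2}=\frac8\theta\big(3N+8(m+1)^2\big)\le R_0^2.$$

Also $h_n\ge1-\delta\ge7/8$. □

We can now answer (Q).

**Theorem 3.1** *Let $\theta\in(0,1]$, $N\ge1$, $0\le m\le N$ and $\dim H\ge2N+2$. Then*

$$\frac{\theta LR^2}{400(N+m^2)}\le\mathcal E_\theta(N,m)\le\frac{3LR^2}{N+m^2}, \tag{3.4}$$

*and*

$$\frac{LR^2}{800}\max\Big\{\frac\theta N,\frac1{N^2}\Big\}\le\mathcal E_\theta(N,0)\le2LR^2\max\Big\{\frac\theta N,\frac1{N^2}\Big\}. \tag{3.5}$$

*The lower bounds hold already for problems (1.1) with $A=\sqrt LJ$ and polyhedral $Q$.*

***Proof*** By Remark 2.1, we may take $(L,R)=(1,R_0)$ for the lower bound in (3.4). Answer the method as in Proposition 3.2. At every stage the answers are those of a problem in $\mathcal F(1,R_0)$, so the method never presents an $(m+1)$th external query. On the final problem it produces the same queries and the same output. Therefore

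$$F(\hat z)\ge\frac12\Big(\frac78\Big)^2\ge\frac{152}{400}=\frac{\theta R_0^2}{400(N+m^2)}.$$

For the upper bound, run Algorithm A with parameter $1$ for $N$ steps. Its queries are internal for every depth $\theta\le1$, and its error is at most $LR^2/(2N)$. If $m\ge1$, we may instead run it with parameter $0$ for $m$ steps, with error at most $2LR^2/m^2$. The smaller of these bounds is at most $\frac52LR^2/(N+m^2)$.

The upper bound in (3.5) is Proposition 3.1(i). The lower bound of order $\theta/N$ is (3.4) with $m=0$. Finally, the choice $m=N$ imposes no restriction on a method, so

$$\mathcal E_\theta(N,0)\ge\mathcal E_1(N,N)\ge\frac{LR^2}{800N^2}.\qquad\square$$

***Remark 3.2*** Suppose that a deterministic method guarantees the error $CLR^2/N^2$. By (3.4), its worst-case number $m$ of external queries satisfies

$$m^2\ge\frac{\theta N^2}{400C}-N.$$

Thus, for large $N$, a fixed proportion of its queries must be external on some problem.

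We next consider (1.1) with the full supporting half-spaces. Here the hard problem can be fixed before the method runs, which allows us to treat randomization.

A *randomized method* is given by Borel functions of a random seed and the earlier answers, defined for all answer sequences. We call it a *candidate method* if, on every solvable problem, its queries are almost surely internal for the depth $2$. Such a method tests only points that may still be solutions.

**Theorem 3.2** *Let $H$ be separable and infinite-dimensional, let $A=J$, and let $\zeta\in(0,1)$. Consider a randomized candidate method for (1.1) that makes $N$ queries.*

*(i) For every $\kappa\ge15$ there is a solvable problem with $r(0)>0$ and*

$$\operatorname{dist}(z,\Omega)\le\kappa\,r(z)\quad\text{for all }z\in H, \tag{3.6}$$

*on which, with probability at least $1-\zeta$,*

$$r(\hat z)\ge\tfrac13\big(1-25/\kappa^2\big)^{N/2}\,r(0).$$

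*(ii) For every $R>0$ there is a problem with a solution of norm at most $R$ on which, with probability at least $1-\zeta$,*

$$r(\hat z)\ge\frac R{10\sqrt{N+8}}.$$

***Proof*** Fix $K\ge3$, and put $q=(1-K^{-2})^{1/2}$ and $\epsilon=q^{N+2}/100$. Orthonormal vectors $e_1,\dots,e_{N+2}$ will be chosen in Step 3. Put $y_0(z)=0$ and, for $1\le i\le N+2$,

$$y_i(z)=q^i-\langle e_i,z\rangle,\qquad \ell_i=\tfrac14(2y_i-y_{i-1}).$$

Let $\ell_+(z)\in\mathbb R^{N+2}$ be the vector of positive parts of the numbers $\ell_i(z)$. Define

$$\varphi(z)=\max\Big\{\max_i\ell_i(z),\ \frac{\|\ell_+(z)\|}K\Big\},\qquad Q=\operatorname{epi}\varphi.$$

The gradients $\gamma_i$ of the $\ell_i$ satisfy $\|\gamma_i\|^2\le5/16$. Their inner products are $-1/8$ for adjacent indices and $0$ for other distinct indices.

**Step 1: The error bound.** We have $\Omega=\{z:\ell_i(z)\le0\text{ for all }i\}$. This set contains $\sum_iq^ie_i$, which has norm at most $K$. Since $0<\ell_i(0)\le q^i/2$, we have $0<r(0)\le\varphi(0)\le1/2$.

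The function $\varphi$ is convex and $(\sqrt5/4)$-Lipschitz. For $(k,h)\in Q$ we therefore have $\varphi(z)\le h+\frac{\sqrt5}4\|z-k\|$. The Cauchy–Schwarz inequality gives

$$\varphi(z)\le\tfrac{\sqrt{21}}4\,r(z). \tag{3.7}$$

Given $z$, solve $2s_i-s_{i-1}=4\ell_+(z)_i$ with $s_0=0$. Then $\|s\|\le4\|\ell_+(z)\|$ and $z+\sum_is_ie_i\in\Omega$. Hence

$$\operatorname{dist}(z,\Omega)\le4K\varphi(z)\le5K\,r(z).$$

**Step 2: A candidate reveals one face.** Let $n\le N$. Suppose that

$$\ell_i(w)\le0\ \text{ for }i<n,\qquad|\langle e_i,w\rangle|\le\epsilon\ \text{ for }i\ge n. \tag{3.8}$$

We claim that $P_Q(Jw)$ is the projection $(k,h)$ of $Jw$ onto $\operatorname{epi}\ell_n$.

The first condition gives $y_i(w)\le0$ for $i<n$, by induction on $i$. Thus $\ell_n(w)\ge0.495\,q^n$, and

$$h\ge\tfrac{16}{21}\ell_n(w)\ge\tfrac38q^n.$$

For $i>n$,

$$\ell_i(w)\le\tfrac14(q^i+3\epsilon)\le0.26\,q^i\le0.7\,h\,q^{i-n}.$$

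Passing from $w$ to $k=w-h\gamma_n$ increases $\ell_{n-1}$ (if $n\ge2$) and $\ell_{n+1}$ by $h/8$. It leaves $\ell_i$ unchanged when $|i-n|\ge2$. So $\ell_i(k)\le h$ for all $i$, and

$$\|\ell_+(k)\|^2\le3h^2+0.49\,h^2\sum_{j\ge2}q^{2j}\le\big(3+K^2/2\big)h^2\le K^2h^2.$$

Hence $(k,h)\in Q$. Lemma 2.2 proves the claim, and shows that the cut of depth $2$ at $w$ is $\ell_n\le0$.

**Step 3: Choice of the $e_i$.** Consider the simulated run in which the $j$th query $W_j$ is answered by the projection of $JW_j$ onto $\operatorname{epi}\ell_j$. Let $W_{N+1}$ be its output. The random vector $W_j$ depends only on the seed and on $e_1,\dots,e_{j-1}$.

The coefficients of any vector along an orthonormal sequence tend to zero. We can therefore choose $e_1,\dots,e_{N+2}$ successively from a fixed orthonormal sequence so that

$$\mathbb P\Big(\max_{j\le\min\{i,N+1\}}|\langle e_i,W_j\rangle|>\epsilon\Big)\le\frac\zeta{N+2}\qquad\text{for each }i.$$

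This fixes $Q$. With probability at least $1-\zeta$, none of these events occurs and all queries of the true run on $Q$ are internal.

In that case the two runs coincide. Indeed, if the first $n-1$ answers agree, then $w_n=W_n$ satisfies (3.8), and Step 2 shows that the $n$th answers agree. So $\hat z=W_{N+1}$. Since $q^2\ge8/9$,

$$\ell_{N+2}(\hat z)\ge\tfrac14q^{N+2}\big(2-q^{-1}-0.03\big)\ge q^N/5.$$

By (3.7), $r(\hat z)\ge q^N/6$.

For (i), take $K=\kappa/5$. For (ii), take $K^2=N+8$. Then $q^N\ge e^{-1/2}>0.6$, so $r(\hat z)\ge1/10$, while a solution has norm at most $K$. Remark 2.1 completes the proof. □

***Remark 3.3*** Both bounds have the right order. Let $\|A\|\le1$ and take $z_1=0$, $w_n=z_n$ and $z_{n+1}=P_{D_{n+1}}z_n$, with depth $2$. The new cut gives $\|z_{n+1}-z_n\|\ge r(z_n)$. By Lemma 2.1, $\min_{n\le N}r(z_n)\le R/\sqrt N$.

Under (3.6), inequality (2.2) shows that $\operatorname{dist}(z_n,\Omega)^2$ is multiplied by at most $1-\kappa^{-2}$ at each step. Hence

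$$r(z_{N+1})\le\kappa(1-\kappa^{-2})^{N/2}r(0).$$

For $\kappa\ge15$ and $\varepsilon\le1/\kappa$, the best candidate method therefore needs order $\kappa^2\ln(1/\varepsilon)$ queries to reach $r\le\varepsilon r(0)$.

In contrast, Proposition 3.1(ii) and (3.6) show that $\lceil4\kappa\rceil$ steps of Algorithm A with $\theta=0$ halve the residual. Restarting it gives $O(\kappa\ln(1/\varepsilon))$ queries.

## 4 Applications

### 4.1 Fixed anchors, moving anchors and inertia

Let $z_0=z_1=0$, $G_1=H$ and $0<\theta\le\theta_n\le1$. Consider

$$\begin{cases}u_n=z_n+\alpha_n(z_n-z_{n-1}),\\ G_{n+1}=\{z\in G_n:\langle\nabla F(w_n),z-u_n\rangle\le-\theta_nF(w_n)\},\\ z_{n+1}=P_{G_{n+1}}\bar z_n,\qquad\bar z_n\in\operatorname{conv}\{z_1,\dots,z_n\},\end{cases} \tag{4.1}$$

in either of two forms:

(a) $w_n=u_n$, with arbitrary $\alpha_n\ge0$;

(b) $w_n=z_n$, with $\alpha_n\in[0,1]$.

For $T=0$, $R_i=I$ and gradient directions, Algorithms 3.1 and 3.3 of Gautam et al. (2020) have the form (4.1) with $\alpha_n=0$. Their Algorithm 3.2 has form (b), and their assumption (A2) provides the lower bound $\theta$. In general the queries of (4.1) need not be internal, so Theorem 3.1 does not apply directly.

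**Theorem 4.1** *Let $\dim H\ge2N+2$. Suppose that $\alpha_n$, $\theta_n$, $\bar z_n$ and the output $\hat z$ after $N$ steps of (4.1) are chosen deterministically from the available answers. Then*

$$F(\hat z)\ge\frac{\theta LR^2}{800N}$$

*for some problem (1.1) with $F\in\mathcal F(L,R)$.*

***Proof*** Use the construction of Proposition 3.2 with $m=0$ and depth $\theta/2$, so that $\delta=\theta/16$. It suffices to show that all queries are internal in this run.

The $n$th cut of (4.1) is $\ell_n\le b_n$, where $b_n=\ell_n(u_n)-\frac{\theta_n}2\ell_n(w_n)$. We prove by induction that $w_n$ is internal and that

$$b_n\le(1-\theta/4)\ell_n(w_n),\qquad z_{n+1}=z_n-s_ne_n\ \text{ with }s_n>0,\qquad\ell_j(z_{n+1})=b_j\ \ (j\le n). \tag{4.2}$$

Assume this for all earlier indices. Then $z_n\in G_n\subset D_n$. For $n\ge2$ we have $u_n=z_n-\alpha_ns_{n-1}e_{n-1}$, and $\langle\gamma_j,e_{n-1}\rangle\ge0$ for $j<n$. So $u_n\in G_n$ as well, and $w_n$ is internal. Consequently $\gamma_1=\eta e_1$, and (3.2) and (3.3) hold if $n\ge2$.

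The first assertion in (4.2) is immediate in form (a), and also for $n=1$. In form (b) with $n\ge2$, we have $0\le\langle\gamma_{n-1},z_{n-1}\rangle\le\delta$, and so

$$\ell_n(u_n)-\ell_n(z_n)=\alpha_n\big(a_n\delta+c_n\langle\gamma_{n-1},z_{n-1}\rangle\big)\le\tfrac32\delta\le\tfrac\theta4\,\ell_n(z_n).$$

This proves the first assertion in form (b). In both forms it implies $b_n\le1-3\delta$.

For $n\ge2$ we have $\langle\gamma_{n-1},z_n\rangle=b_{n-1}-a_{n-1}<0$ and $z_n\perp e_n$. Hence $\ell_n(z_n)\ge a_n>b_n$, and this also holds for $n=1$. There is thus $s_n>0$ such that $z'=z_n-s_ne_n$ satisfies $\ell_j(z')=b_j$ for all $j\le n$.

By (3.2), each $e_j$ is a nonnegative combination of $\gamma_1,\dots,\gamma_j$. So for every $i\le n$, the vector $z_i-z'=\sum_{j=i}^ns_je_j$ lies in the normal cone of $G_{n+1}$ at $z'$. The same is then true of $\bar z_n-z'$. Hence $z_{n+1}=z'$, which completes the induction. □

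***Remark 4.1*** Take $\alpha_n=0$ and either the fixed or the moving anchor. By (2.1) and the new cut, $\|z_{n+1}-z_n\|^2\ge\theta^2F(z_n)/(2L)$. Lemma 2.1 gives

$$\min_{n\le N}F(z_n)\le\frac{2LR^2}{\theta^2N}.$$

For fixed $\theta$, both anchors are therefore optimal in order among all deterministic anchor rules.

### 4.2 Split equality problem

Let $A:H_1\to H_3$ and $B:H_2\to H_3$ be bounded linear operators between Hilbert spaces, and let $C\subset H_1$ and $Q\subset H_2$ be closed and convex. For (1.2) put

$$\varrho(x,y)^2=\|Ax-By\|^2+\operatorname{dist}(x,C)^2+\operatorname{dist}(y,Q)^2.$$

A candidate method for (1.2) knows $A$ and $B$. It queries $(P_Cx_n,P_Qy_n)$ only at pairs that satisfy $Ax_n=By_n$ and lie in all supporting half-spaces of $C$ and $Q$ found so far.

**Theorem 4.2** *Consider problems (1.2) that have a solution of norm at most $R$.*

*(i) There is a candidate method that reaches $\varrho\le R/\sqrt N$ with $N$ queries.*

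*(ii) Let $\zeta\in(0,1)$. For every randomized candidate method with $N$ queries, there is an infinite-dimensional problem with $\|A\|=\|B\|=1$ on which the output has $\varrho\ge R/(20\sqrt{N+8})$ with probability at least $1-\zeta$.*

*(iii) Algorithm A with $\theta=0$, applied to $\varrho^2/2$, converges strongly to the solution of least norm. After $N$ steps it reaches*

$$\varrho\le\frac{2R\sqrt{1+\|A\|^2+\|B\|^2}}{N+1}.$$

***Proof*** (i) Start at the origin, and project each pair onto the set of remaining candidates. The $n$th step has length at least $\varrho(x_n,y_n)$, so Lemma 2.1 applies.

(ii) Take $C=H_1=H$, $H_2=H_3=H\times\mathbb R$, $A=J$ and $B=I$. The method is then a candidate method for (1.1). A solution $p$ of (1.1) gives the solution $(p,Jp)$ of (1.2), which has norm $\sqrt2\|p\|$. Also $\varrho(x,y)\ge\operatorname{dist}(Jx,Q)/\sqrt2$. Apply Theorem 3.2(ii) with radius $R/\sqrt2$.

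(iii) The gradient of $\varrho^2/2$ is $(1+\|A\|^2+\|B\|^2)$-Lipschitz. Apply Proposition 3.1(ii). □

### 4.3 Cutting plane and level methods

Let $X$ be the closed ball of radius $R$ about the origin, and let $\lambda\in(0,1]$. Put

$$\overline F_n=\min_{j\le n}F(w_j),\qquad\underline F_n=\min_{z\in X}\max_{j\le n}F_j(z).$$

A level method with full memory chooses $w_{n+1}\in X$ such that

$$\max_{j\le n}F_j(w_{n+1})\le(1-\lambda)\overline F_n+\lambda\underline F_n. \tag{4.3}$$

Lemaréchal et al. (1995) take the point nearest to $w_n$. The case $\lambda=1$ is Kelley's method.

**Theorem 4.3** *Let $\dim H\ge2N+2$. Every deterministic method with $N$ queries satisfying (4.3) has worst-case error at least $\lambda LR^2/(400N)$ on $\mathcal F(L,R)$.*

***Proof*** Since $X$ contains a zero of $F$, we have $\underline F_n\le0$. So (4.3) gives $F_j(w_{n+1})\le(1-\lambda)F(w_j)$ for $j\le n$. All queries are thus internal for the depth $\lambda$, and Theorem 3.1 applies. □

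In particular, for fixed $\lambda$, no deterministic choice of prox-centre, metric or Bregman distance can replace the auxiliary query points of Lan (2015).

## 5 Examples

***Example 5.1*** Linear equations do not exhibit the obstruction. Let $Q=\{b\}$, use the moving anchor of Remark 3.3, and put $\rho_n=Az_n-b$. The cuts say that $\langle\rho_j,\rho_n\rangle\le0$ for $j<n$. This is a one-sided form of the orthogonality of residuals in the method of Craig (1955). Hence

$$\|\rho_n\|\le\|\rho_{n+1}-\rho_n\|\le\|A\|\,\|z_{n+1}-z_n\|.$$

By Lemma 2.1, the mean $\hat z$ of $z_1,\dots,z_N$ satisfies

$$r(\hat z)^2\le\frac1{N^2}\sum_{n=1}^N\|\rho_n\|^2\le\frac{\|A\|^2R^2}{N^2}.$$

A candidate method thus attains the accelerated rate on every solvable linear equation.

***Example 5.2*** We included form (a) of (4.1) because the cuts of form (b) can exclude every solution. Run Algorithm 3.2 of Gautam et al. (2020) on $H=\mathbb R$ with $F(z)=z^2/2$, $T=0$, $R_i=I$ and gradient directions. Take $\beta_1=1$, $\alpha_1=1/2$, $z_0=5$ and $z_1=1$. The inertial point is $-1$, and the first cut is $z\le-5/4$. It excludes the only solution, $0$. The cuts of form (a) always contain $\Omega$. Theorem 4.1 shows that making this correction does not improve the worst-case rate beyond $1/N$.

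## 6 Conclusion

For smooth convex functions in high dimension and Polyak cuts of fixed depth, the worst-case order of the best deterministic method is decided by where it may evaluate the function. The fixed and moving anchors are already optimal in order among methods that stay inside the shrinking sets. Forward inertia of the form (4.1) does not improve this order. The optimal rate requires frequent returns to the region that has been cut off.

Three questions remain open:

- whether randomization helps for depths $\theta\le1$;
- the sharp joint dependence of $\mathcal E_\theta(N,m)$ on $\theta$ and $m$;
- the best anchor rule for cuts generated by a general nonexpansive mapping, which our lower bounds do not cover.
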